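\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\e}{\mathrm{e}}

\title{A Short Solution of the Colonel Blotto\\ Gladiator Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gladiator game two teams divide fixed amounts of strength among their
members, who then fight successive duels with odds proportional to their
strengths. Rinott, Scarsini and Yu proved that in every pure equilibrium the
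stronger team divides its strength equally, and the weaker team divides it
equally among some of its members. They also gave conditions under which the
weaker team uses all its members, or only one. We give a short, elementary and
self-contained proof of their whole theorem. Against equally strong opponents,
we test a best response by averaging a gladiator's strength with that of the
strongest, and by shifting strength between the two weakest gladiators in use.
A single recursion for sums of geometric random variables settles both tests.
\end{abstract}

\section{Introduction}\label{se:intro}

Games in which two opponents spread limited resources over several contests go
back to \citet{Bor}. They are now known as Colonel Blotto games; see
\citet{GW} and \citet{Rob} for the classical version, where each contest is won
by the side that spends more on it.

\citet{KLN} studied a battle made of successive random duels between the
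gladiators of two teams, and expressed the probability of victory through
weighted sums of exponential variables. \citet*{RSY}, henceforth RSY, let each
team choose how to divide its total strength, and solved the resulting zero-sum
game. A variant in which a team cares about the strength of its survivors was
considered by \citet{Kho}. The main theorem of RSY says that pure equilibria
exist, and that in each of them
\begin{enumerate}[(i)]
\item the stronger team uses all its gladiators, and within each team the
gladiators who are used are equally strong;
\item the weaker team uses all its gladiators if the two totals are close;
\item the weaker team uses one gladiator if it is far behind and faces at least
two opponents.
\end{enumerate}
This paper gives a simpler proof of that theorem, with the same thresholds and
with the boundary cases included.

The difficulty lies in finding the best responses to an equal division. RSY do
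this in two stages. First they use first- and second-order perturbations,
Laplace transforms and total positivity, in the manner of \citet{SB}, to show
that all positive strengths except possibly the smallest are equal. This leaves
a one-parameter family of allocations. They analyze it by means of an integral
representation, a differential equation for the integral, and a sign analysis in
three cases. We know of no other earlier proof. The closest related work is
that of \citet{AHT} on the limiting problem, where a weighted sum of
exponentials is compared with a constant. Their proof has the same two stages
and also ends in a long computation.

Our proof does without the one-parameter family. Suppose that a team of total
strength $s$ faces $n$ opponents of strength one, and put $d=n-1-s$. We show
that in a best response
\begin{itemize}
\item every strength other than the largest is below $d$;
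\item if two or more strengths are positive, all the positive ones are above $d$.
\end{itemize}
Hence the positive strengths are equal, and the thresholds in (ii) and (iii) can
be read off at once. The two facts are proved by comparing coefficients of power
series, with no integrals or second derivatives.

Several ingredients are borrowed. The description of the battle by geometric
variables is Proposition~6.3(a) of RSY (we use the numbering of their arXiv
version), where it serves to draw consequences from the main theorem. Varying
two parameters with a fixed sum is the method of \citet{Hoe} for Bernoulli sums.
For gamma sums, the effect of such a variation is known to depend on the
location of a mode; see \citet{SB}, \citet{AHT}, RSY and \citet{RKS}. Our
Lemma~\ref{le:exchange} is a discrete, finite-step form of the identity used in
those papers. Lemma~\ref{le:unimodal} is a classical unimodality property
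\citep[see][]{KG}, and Lemma~\ref{le:recursion} rearranges the standard
recursion that comes from the logarithmic derivative of a generating function.
We use it to compare a mode with a mean, as \citet{Dar} did for Bernoulli sums.
What is new, as far as we know, is the pair of opposite bounds displayed above,
and especially the proof of the second by merging the two weakest gladiators.
All three lemmas are proved below.

Section~\ref{se:model} recalls the game and Section~\ref{se:main} states its
solution. Section~\ref{se:ineq} formulates the best-response problem as a
probability inequality. The proofs are in Section~\ref{se:proofs}, and
Section~\ref{se:comments} closes with two comments.

\section{The model}\label{se:model}

For $k\ge1$ and $c>0$ let
\[
\cA(k,c)=\{\bx\in[0,\infty)^k : x_1+\dots+x_k=c\}.
\]
Team $A$ has $m\ge1$ gladiators and total strength $c_A>0$, and team $B$ has
$n\ge1$ gladiators and total strength $c_B>0$. The teams simultaneously choose
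strength vectors $\ba\in\cA(m,c_A)$ and $\bb\in\cA(n,c_B)$.

Each team then lines up in a fixed order, and the gladiators at the heads of the
two lines fight. Strength $a$ beats strength $b$ with probability $a/(a+b)$,
independently of earlier duels. The loser is eliminated, and the winner, with
unchanged strength, meets the next opponent. A team loses when its line is
empty.

A gladiator of strength zero never beats one of positive strength. So the loser
is the team that first runs out of gladiators of positive strength, however the
duels between two zeros are decided. Zeros may therefore be deleted from either
line.

Let $G(\ba,\bb)$ be the probability that $A$ wins. The zero-sum game in which
$A$ receives $G(\ba,\bb)-1/2$ is denoted by $\mathcal G(m,n,c_A,c_B)$.

\section{Main results}\label{se:main}

A pair $(\ba^*,\bb^*)$ is a \emph{pure equilibrium} if
$G(\ba,\bb^*)\le G(\ba^*,\bb^*)\le G(\ba^*,\bb)$ for all admissible $\ba$ and
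$\bb$. The following two results are Theorems~3.1 and~3.2 of RSY.

\begin{theorem}\label{th:Nash}
In the game $\mathcal G(m,n,c_A,c_B)$, let $c_A\le c_B$.
\begin{enumerate}[\rm(a)]
\item A pure equilibrium exists. In every pure equilibrium $(\ba^*,\bb^*)$, all
entries of $\bb^*$ equal $c_B/n$, and, for some $r\in\{1,\dots,m\}$, the vector
$\ba^*$ has $r$ entries equal to $c_A/r$ and the others equal to zero.
\item If $(n-1)c_B\le nc_A$, then $r=m$.
\item If $2(n-1)c_B\ge 3nc_A$, then $r=1$.
\item Let $t_0=1.256431\ldots$ be the positive solution of $\e^t=1+2t$. If
$c_B>t_0c_A$, then $r=1$ for all $n\ge n_0$, where $n_0$ depends only on
$c_B/c_A$.
\end{enumerate}
\end{theorem}

RSY state (d) for fixed $m$; the proof below gives uniformity in $m$ at no extra
cost. For positive integers $r,n$, the regularized incomplete beta function is
the binomial tail
\[
I(\theta,r,n)=\sum_{j=r}^{n+r-1}\binom{n+r-1}{j}\theta^j(1-\theta)^{n+r-1-j}.
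\]

\begin{theorem}\label{th:value}
Let $c_A\le c_B$ and let $r$ be as in Theorem~\ref{th:Nash}. Then
$\mathcal G(m,n,c_A,c_B)$ has value
\[
\frac12-I(\theta_r,r,n),\qquad\text{where }\ \theta_r=\frac{rc_B}{rc_B+nc_A}.
\]
\end{theorem}

\section{Probability inequalities}\label{se:ineq}

Given a nonnegative vector $\ba=(a_1,\dots,a_m)$, let $Q_1,\dots,Q_m$ be
independent geometric variables with means $a_1,\dots,a_m$, that is,
\[
\PP(Q_i=t)=\frac1{1+a_i}\Bigl(\frac{a_i}{1+a_i}\Bigr)^t,\qquad t=0,1,2,\dots,
\]
and put
\[
W_n(\ba)=\PP(Q_1+\dots+Q_m\ge n).
\]

\begin{proposition}[RSY]\label{pr:geometric}
A team with strength vector $\ba$ defeats $n$ opponents of common strength $c>0$
with probability $W_n(\ba/c)$.
\end{proposition}

The next theorem describes the best responses to such opponents.

\begin{theorem}\label{th:max}
Let $m,n\ge1$, $s>0$ and $d=n-1-s$. Let $\ba$ be any maximizer of $W_n$ on
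$\cA(m,s)$, and let $r$ be the number of its positive entries. Then
\begin{enumerate}[\rm(a)]
\item the positive entries of $\ba$ all equal $s/r$;
\item if $d\le0$, then $r=m$;
\item if $r\ge2$, then $d<s/r$. In particular, $r=1$ if $d\ge s/2$.
\end{enumerate}
\end{theorem}

In terms of exponential variables this gives Theorem~4.3 of RSY.

\begin{corollary}\label{co:exp}
Let $X_1,\dots,X_m,Y_1,\dots,Y_n$ be independent standard exponential variables,
let $b>0$, and let $\ba$ minimize $\PP(\sum_i a_iX_i\le b\sum_jY_j)$ on
$\cA(m,m)$. Then the positive entries of $\ba$ are equal. There are $m$ of them
if $m\ge(n-1)b$, and there is only one if $m\le2(n-1)b/3$.
\end{corollary}

\section{Proofs of the main results}\label{se:proofs}

We begin with Proposition~\ref{pr:geometric} and three short lemmas. They lead
to Theorem~\ref{th:max}, from which the remaining statements follow.

\begin{proof}[Proof of Proposition~\ref{pr:geometric}]
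Only ratios of strengths matter, so take $c=1$. Extend the line of opponents
indefinitely. Gladiator $i$ wins each of his duels with probability
$a_i/(1+a_i)$, so the numbers of opponents beaten by the successive gladiators
are distributed as $Q_1,\dots,Q_m$. The team wins the original battle exactly
when these numbers add up to at least $n$.
\end{proof}

Write $[z^l]F$ for the coefficient of $z^l$ in a power series $F$, and
abbreviate $u=1-z$. The geometric law with mean $y\ge0$ has generating function
\[
\varphi_y=\frac1{1+yu}=\frac1{1+y}\sum_{t\ge0}\Bigl(\frac y{1+y}\Bigr)^tz^t .
\]
For a nonnegative vector $\bx\ne0$ of any finite length, and for $l\ge0$, let
\[
P_{\bx}=\prod_j\varphi_{x_j},\qquad p_l(\bx)=[z^l]P_{\bx},\qquad
\Delta_l(\bx)=[z^l]\,uP_{\bx}=p_l(\bx)-p_{l-1}(\bx),
\]
where $p_{-1}=0$. All the $p_l(\bx)$ with $l\ge0$ are positive, and so is
$\Delta_0(\bx)$. With $N=n-1$ we have
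\begin{equation}\label{eq:W}
W_n(\ba)=1-[z^N]\frac{P_{\ba}}u,\qquad
\frac{\partial W_n}{\partial a_i}(\ba)=[z^N]\,\varphi_{a_i}P_{\ba}.
\end{equation}
The second formula follows from the first, since
$\partial\varphi_y/\partial y=-u\varphi_y^2$. In particular $W_n$ is smooth, and
it attains its maximum on $\cA(m,s)$.

Let $(\bx,y)$ denote $\bx$ with the entry $y$ appended, and put
\[
R_l(\bx;y)=\sum_{t=1}^l\Bigl(\frac y{1+y}\Bigr)^t\Delta_{l-t}(\bx).
\]
Multiplying $uP_{\bx}$ by the series for $\varphi_y$ gives
\begin{equation}\label{eq:append}
(1+y)\Delta_l(\bx,y)=\Delta_l(\bx)+R_l(\bx;y),\qquad
y\,\Delta_l(\bx,y)=R_{l+1}(\bx;y).
\end{equation}

\begin{lemma}\label{le:exchange}
Let $\ba'$ be obtained from $\ba$ by replacing two entries $\alpha,\beta$ with
$\alpha',\beta'\ge0$, where $\alpha'+\beta'=\alpha+\beta$. Then
\[
W_n(\ba')-W_n(\ba)=(\alpha'\beta'-\alpha\beta)\,\Delta_N(\ba,\alpha',\beta').
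\]
\end{lemma}

\begin{proof}
We have
\begin{align*}
P_{\ba}-P_{\ba'}
&=\bigl((1+\alpha'u)(1+\beta'u)-(1+\alpha u)(1+\beta u)\bigr)
P_{(\ba,\alpha',\beta')}\\
&=(\alpha'\beta'-\alpha\beta)\,u^2P_{(\ba,\alpha',\beta')}.
\end{align*}
Divide by $u$ and use \eqref{eq:W}.
\end{proof}

\begin{lemma}\label{le:unimodal}
If $\Delta_l(\bx)<0$, then $\Delta_{l+1}(\bx)<0$.
\end{lemma}

\begin{proof}
Zero entries play no role. For a single positive entry, $\Delta_l<0$ exactly
when $l\ge1$. Assume the assertion for $\bx$, let $y>0$, and put $q=y/(1+y)$. By
\eqref{eq:append},
\[
(1+y)q^{-l}\Delta_l(\bx,y)=\sum_{j=0}^lq^{-j}\Delta_j(\bx).
\]
If this sum is negative, then so is one of its terms, and hence
$\Delta_{l+1}(\bx)<0$. The sum up to $l+1$ is then negative too, which proves
the assertion for $(\bx,y)$.
\end{proof}

\begin{lemma}\label{le:recursion}
Let $\mu=\sum_jx_j$. For every real $\beta$ and every $l\ge1$,
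\begin{equation}\label{eq:rec}
(1+\beta)\,l\,\Delta_l(\bx)
=(\mu-\beta-l)\,p_{l-1}(\bx)+\sum_j(\beta-x_j)R_l(\bx;x_j).
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $P_{\bx}$ in $z$ is $P_{\bx}'=\sum_jx_j\varphi_{x_j}P_{\bx}$.
Since $(1+\beta u)\varphi_y=1+(\beta-y)u\varphi_y$, it follows that
\[
(1+\beta u)P_{\bx}'=\mu P_{\bx}+\sum_j(\beta-x_j)\,x_j\,uP_{(\bx,x_j)}.
\]
The coefficient of $z^{l-1}$ on the left is
\[
(1+\beta)lp_l-\beta(l-1)p_{l-1}=(1+\beta)l\Delta_l+(\beta+l)p_{l-1}.
\]
On the right it is $\mu p_{l-1}+\sum_j(\beta-x_j)R_l(\bx;x_j)$, by
\eqref{eq:append}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:max}]
Recall that $\ba$ is a maximizer and that $N=s+d$. We bound the entries of $\ba$
from both sides.

\begin{claim}\label{cl:level}
Every entry of $\ba$ that is smaller than the largest entry is smaller than $d$.
\end{claim}

\begin{proof}
Let $\beta$ be the largest entry, and suppose that some entry $\alpha$, possibly
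zero, satisfies $d\le\alpha<\beta$. Put $\gamma=(\alpha+\beta)/2$ and
$\bx=(\ba,\gamma,\gamma)$. No entry of $\bx$ exceeds $\beta$, we have
$0<\gamma<\beta$, and the sum $\mu$ of the entries of $\bx$ satisfies
$\mu-\beta=s+\alpha\ge N$.

Let $1\le l\le N$ and assume that $\Delta_0(\bx),\dots,\Delta_{l-1}(\bx)$ are
positive. Then every term on the right of \eqref{eq:rec} is nonnegative, and the
terms with $x_j=\gamma$ are positive. So $\Delta_l(\bx)>0$. As
$\Delta_0(\bx)>0$, induction gives $\Delta_N(\bx)>0$. Since
$\gamma^2>\alpha\beta$, Lemma~\ref{le:exchange} shows that replacing
$\alpha,\beta$ with $\gamma,\gamma$ increases $W_n$, a contradiction.
\end{proof}

\begin{claim}\label{cl:merge}
If $r\ge2$, then every positive entry of $\ba$ is larger than $d$.
\end{claim}

\begin{proof}
Let $\alpha\le\beta$ be the two smallest positive entries, counted with
multiplicity, and suppose that $\alpha\le d$. Then $N=s+d$ is a positive
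integer. Put $\bx=(\ba,\alpha+\beta)$, and write $\Delta=\Delta_N(\bx)$ and
$R(y)=R_N(\bx;y)$.

By Lemma~\ref{le:exchange}, replacing $\alpha,\beta$ with $0,\alpha+\beta$
changes $W_n$ by $-\alpha\beta\Delta$. Hence $\Delta\ge0$, and
Lemma~\ref{le:unimodal} gives $\Delta_l(\bx)\ge0$ for all $l\le N$. Since
$\Delta_0(\bx)>0$, the function $R$ is strictly increasing on $[0,\infty)$, with
$R(0)=0$.

Apply \eqref{eq:rec} with $l=N$. Its left side is nonnegative, and
$\mu-\beta-N=\alpha-d\le0$. Apart from the two entries $\alpha$ and
$\alpha+\beta$, each entry of $\bx$ is either zero or at least $\beta$, and so
contributes a nonpositive term to the sum. Therefore
\begin{equation}\label{eq:R}
0\le(\beta-\alpha)R(\alpha)-\alpha R(\alpha+\beta)
<\beta R(\alpha)-\alpha R(\beta).
\end{equation}

Now replace $\alpha,\beta$ with $\alpha+\varepsilon,\beta-\varepsilon$. By
\eqref{eq:W}, the derivative of $W_n$ at $\varepsilon=0$ is
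$D=[z^N](\varphi_\alpha-\varphi_\beta)P_{\ba}$. Subtracting the identities
\[
\varphi_\alpha-\varphi_{\alpha+\beta}=\beta u\varphi_\alpha\varphi_{\alpha+\beta},
\qquad
\varphi_\beta-\varphi_{\alpha+\beta}=\alpha u\varphi_\beta\varphi_{\alpha+\beta},
\]
and using \eqref{eq:append}, we get
\[
D=\beta\Delta_N(\bx,\alpha)-\alpha\Delta_N(\bx,\beta)
=\frac{\beta\Delta+\beta R(\alpha)}{1+\alpha}
-\frac{\alpha\Delta+\alpha R(\beta)}{1+\beta}.
\]
Both numerators are nonnegative. The first is strictly larger, by \eqref{eq:R},
and its denominator is no larger. So $D>0$, which contradicts the maximality
of~$\ba$.
\end{proof}

The three statements of the theorem now follow.
\begin{enumerate}[(a)]
\item If $r\ge2$, every positive entry exceeds $d$ by Claim~\ref{cl:merge}, and
so equals the largest entry by Claim~\ref{cl:level}. The case $r=1$ is trivial.
\item If $d\le0$, no entry is smaller than $d$. By Claim~\ref{cl:level}, all $m$
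entries are equal.
\item This is Claim~\ref{cl:merge}, since the positive entries equal
$s/r$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:exp}]
Regard $Y_1,\dots,Y_n$ as the first interarrival times of a unit-rate Poisson
process independent of the $X_i$. The number of arrivals up to time
$T=\sum_ia_iX_i/b$ has generating function $\mathbb E\,\e^{-uT}=P_{\ba/b}$. Up
to a null event, this number is less than $n$ exactly when $T\le\sum_jY_j$. So
the probability to be minimized is $1-W_n(\ba/b)$, and Theorem~\ref{th:max}
applies with $s=m/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Nash}]
Let $\bb^*=(c_B/n,\dots,c_B/n)$, and put $\rho=c_B/c_A\ge1$, $s=n/\rho$ and
$d=n-1-s$. By Proposition~\ref{pr:geometric}, $\ba$ is a best response to
$\bb^*$ exactly when $n\ba/c_B$ maximizes $W_n$ on $\cA(m,s)$.

\medskip\noindent(a)
Let $\ba^*$ be a best response to $\bb^*$. By Theorem~\ref{th:max}(a), it
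consists of $r$ entries $c_A/r$ and $m-r$ zeros, for some $r$. Against $\ba^*$,
team $B$ wins with probability $W_r(r\bb/c_A)$. The entries of $r\bb/c_A$ add up
to $r\rho>r-1$, so Theorem~\ref{th:max}(b) shows that $\bb^*$ is the only best
response to $\ba^*$. Thus $(\ba^*,\bb^*)$ is an equilibrium.

If $(\ba,\bb)$ is any pure equilibrium, then
\[
G(\ba^*,\bb)\le G(\ba,\bb)\le G(\ba,\bb^*)\le G(\ba^*,\bb^*).
\]
So $\bb$ is a best response to $\ba^*$, and hence $\bb=\bb^*$. Then $\ba$ is a
best response to $\bb^*$ and has the stated form.

\medskip\noindent(b)
The hypothesis says that $d\le0$. Apply Theorem~\ref{th:max}(b).

\medskip\noindent(c)
The hypothesis says that $d\ge s/2$. Apply Theorem~\ref{th:max}(c).

\medskip\noindent(d)
By Theorem~\ref{th:max}(c), $r\ge2$ requires $(1-1/n)\rho<1+1/r$. Since
$\rho>t_0>5/4$, this excludes all $r\ge4$ once $n$ is large, and all $r\ge2$ if
moreover $\rho>2$. It remains to exclude $r=2,3$ when $t_0<\rho\le2$.

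Suppose that $A$ plays $k$ equal gladiators against $\bb^*$. It loses each duel
with probability $\theta_k=k\rho/(k\rho+n)$. Adding fictitious duels if the
battle ends early, we see that $A$ is defeated exactly when it loses at least
$k$ of the first $n+k-1$ duels. So it wins with probability
\begin{equation}\label{eq:binomial}
1-I(\theta_k,k,n).
\end{equation}
By the Poisson limit of the binomial law, this tends to
$f_k=\e^{-k\rho}\sum_{j<k}(k\rho)^j/j!$ as $n\to\infty$. For $t_0<\rho\le2$ we
have
\[
\frac{f_2}{f_1}=\frac{1+2\rho}{\e^{\rho}}<1,\qquad
\frac{f_3}{f_1}=\frac{1+3\rho+9\rho^2/2}{\e^{2\rho}}
\le\frac{(1+2\rho)^2}{\e^{2\rho}}<1.
\]
Thus, for large $n$, one gladiator does strictly better than two or three. None
of the conditions imposed on $n$ involves $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
By Theorem~\ref{th:Nash}(a), in equilibrium $A$ plays $r$ equal gladiators
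against $\bb^*$. Formula \eqref{eq:binomial} holds for every $\rho$. Take $k=r$
and subtract $1/2$.
\end{proof}

\section{Comments and extensions}\label{se:comments}

Claims~\ref{cl:level} and~\ref{cl:merge} compare $\ba$ only with vectors that
differ from it in two entries. The conclusions of Theorem~\ref{th:max} therefore
hold for every $\ba\in\cA(m,s)$ at which $W_n$ cannot be increased by
redistributing strength between two gladiators.

The argument also yields the extremal inequality of \citet{AHT}. Fix $x>0$, take
$b=mx/n$ in Corollary~\ref{co:exp}, and let $n\to\infty$. The law of large
numbers gives, for every $\ba\in\cA(m,1)$,
\[
\PP\Bigl(\sum_{i=1}^ma_iX_i\le x\Bigr)\ge
\min_{1\le r\le m}\PP\Bigl(\frac{X_1+\dots+X_r}r\le x\Bigr).
\]
This passage to the limit does not recover their further conclusion that every
minimizer of the left side has equal positive entries.

\end{document}
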